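\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}

\title{A Simple Proof of the Equivalence of\\ Collaborative and Centralized Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative data analysis, each party reduces the dimension of its data by a secret map, and an analyst aligns the results by a least squares fit to a common target.
Imakura, Bogdanova, Yamazoe, Omote and Sakurai showed that this reproduces a centralized analysis with dimensionality reduction when the maps are linear, have a common range, and lose no rank on the anchor data.
This paper derives their theorem from one observation: all parties have the same least squares problem, written in different coordinates, and its solution is unique.
The proof uses no singular values, norm estimates or pseudoinverses.
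It also uses no property of the target, so the theorem holds for every target.
\end{abstract}

\section{Introduction}
\subsection{Background}
Institutions that cannot disclose their records may still wish to learn from their combined data.
Collaborative data analysis \cite{framework} lets them send only low-dimensional images of the records, each computed by a map known to its owner alone.
An analyst brings these images into common coordinates and trains one model.
\par
The basic guarantee for this method is the equivalence theorem of Imakura et al.\ \cite[Theorem~1]{source}.
It gives a condition under which the use of different secret maps has exactly the same effect as applying one map to the pooled data.

\subsection{Main purposes and contributions}
Our purpose is to prove the equivalence theorem with as little machinery as possible.
The analyst's target is defined by a singular value decomposition (SVD), and the earlier proofs analyze this SVD to show that every party fits the target exactly.
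That step can be omitted: the parties have the same best fit, whether or not it is exact.
The outcome is the following.
\begin{itemize}
  \item We prove the theorem under its original hypotheses, using only the uniqueness of the solution of a full-rank least squares problem.
  \item With no further argument, the proof covers an arbitrary target with any number of columns.
\end{itemize}
The privacy statements of \cite{source} are independent of the equivalence theorem and are not treated here.

\subsection{Related Work}
The original proof \cite{source} uses two SVDs, one of the concatenated mapping matrices and one of the concatenated anchor representations.
By the optimality of the truncated SVD and two chains of norm inequalities, it bounds the least squares residual in terms of trailing singular values, which vanish under the hypothesis.
\par
The closest earlier work, and the simplest proof known to us, is that of Imakura and Sakurai \cite[Theorem~1]{feddcl}, written for a two-level version of the method.
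It needs no inequalities.
Specialized to one level, it (a) expresses all mapping matrices through the first, (b) deduces that the truncated SVD defining the target is exact, (c) concludes that every residual is zero, and (d) cancels the anchor matrix from the resulting equations.
\par
Later studies examine the choice of the target.
Nosaka et al.\ \cite{odc} discuss targets spanning the common subspace and prove an alignment theorem for orthonormal bases through the orthogonal Procrustes problem.
Suetake et al.\ \cite{kernel} optimize the target, using the fact that each fitted anchor representation is an orthogonal projection of it.
\par
The principle used below, that a least squares fit is unaffected by reparametrizing the linear model, is classical in regression; see, e.g., \cite{seber}.
We claim no novelty for it.
Our contribution is the observation that it yields the whole equivalence theorem.

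\section{Collaborative data analysis}
We recall the linear setting of \cite{source}.
All matrices are real, and $\mathcal{R}(\cdot)$ denotes the column space.

\subsection{Distributed data analysis}
There are $c$ users.
User $i$ holds training data $X_i \in \mathbb{R}^{n_i \times m}$, labels $Y_i \in \mathbb{R}^{n_i \times \ell}$ and test data $X_i^{\rm test} \in \mathbb{R}^{s_i \times m}$.
The pooled training data and labels are
\begin{equation*}
  X = [X_1^{\rm T}, \dots, X_c^{\rm T}]^{\rm T}, \quad
  Y = [Y_1^{\rm T}, \dots, Y_c^{\rm T}]^{\rm T}.
\end{equation*}
Fix any learning procedure $\mathcal{L}$ that returns a model from data and labels.
If it is randomized, the two analyses below are run with the same random choices.
The {\it centralized analysis with dimensionality reduction $B$} trains $h_B = \mathcal{L}(XB, Y)$ and predicts $h_B(X_i^{\rm test} B)$.

\subsection{Outline of the collaborative data analysis}
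\subsubsection{Training phase}
The users share an anchor dataset $X^{\rm anc} \in \mathbb{R}^{r \times m}$.
User $i$ chooses a secret matrix $F_i \in \mathbb{R}^{m \times \widetilde{m}}$ of rank $\widetilde{m}$ and sends $X_i F_i$, $X^{\rm anc} F_i$ and $Y_i$ to the analyst.
The analyst selects a target $Z \in \mathbb{R}^{r \times \widehat{m}}$, solves
\begin{equation}
  \min_{G_1, \dots, G_c \in \mathbb{R}^{\widetilde{m} \times \widehat{m}}} \;
  \sum_{i=1}^c \| Z - X^{\rm anc} F_i G_i \|_{\rm F}^2,
  \label{eq:ls}
\end{equation}
and trains $h = \mathcal{L}(\widehat{X}, Y)$ on
\begin{equation*}
  \widehat{X} = [(X_1 F_1 G_1)^{\rm T}, \dots, (X_c F_c G_c)^{\rm T}]^{\rm T}.
\end{equation*}
In \cite{source}, $\widehat{m} = \widetilde{m}$, the $G_i$ are assumed to be nonsingular, and $Z$ consists of the $\widetilde{m}$ leading left singular vectors of $X^{\rm anc}[F_1, \dots, F_c]$.
We need none of these restrictions.

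\subsubsection{Prediction phase}
User $i$ receives $G_i$ and $h$, and predicts $h(X_i^{\rm test} F_i G_i)$.

\section{Accuracy analysis}
\subsection{Theoretical evaluation for accuracy}
We use one elementary fact: if $M$ has full column rank, then $\| Z - MG \|_{\rm F}^2$ has only one minimizer $G$.
Indeed, setting the gradient to zero gives $M^{\rm T} M G = M^{\rm T} Z$, and $M^{\rm T} M$ is positive definite.
\par
The next statement is \cite[Theorem~1]{source}, extended to all targets.

\begin{theorem}
\label{thm:main}
Let $Z$ be arbitrary, and let $G_1, \dots, G_c$ solve \eqref{eq:ls}.
Suppose that
\begin{equation}
  \mathcal{R}(F_i) = \mathcal{R}(F_1), \quad
  {\rm rank}(X^{\rm anc} F_i) = \widetilde{m}
  \quad (i = 1, \dots, c).
  \label{eq:cond}
\end{equation}
Then
\begin{equation}
  F_1 G_1 = F_2 G_2 = \dots = F_c G_c,
  \label{eq:same}
\end{equation}
and every user obtains the predictions of the centralized analysis with dimensionality reduction $B = F_1 G_1$.
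\end{theorem}

\begin{proof}
As $G$ varies, $F_i G$ and $F_1 G$ run through the same set, namely all $m \times \widehat{m}$ matrices with columns in the common range.
The $i$-th term of \eqref{eq:ls} is the only one involving $G_i$, so $F_i G_i$ minimizes $W \mapsto \| Z - X^{\rm anc} W \|_{\rm F}^2$ over this set.
Hence $F_i G_i = F_1 G'$ for some minimizer $G'$ of $\| Z - X^{\rm anc} F_1 G \|_{\rm F}^2$.
Since $X^{\rm anc} F_1$ has full column rank, the only such minimizer is $G_1$.
This gives \eqref{eq:same}.
\par
Consequently $\widehat{X} = XB$, so $h = h_B$ and $h(X_i^{\rm test} F_i G_i) = h_B(X_i^{\rm test} B)$.
\end{proof}

\subsection{Comparison with the earlier proofs}
Table~\ref{table:compare} lists what each proof has to use or establish.
Of the four steps in \cite{feddcl}, step (a) corresponds to our first sentence, and step (d) is replaced by uniqueness.
These are the two places where the two hypotheses in \eqref{eq:cond} enter.
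Steps (b) and (c) disappear.

\begin{table}[ht]
\centering
\caption{Ingredients of the proofs, besides the two hypotheses.}
\label{table:compare}
\begin{tabular}{lccc}
\toprule
 & \cite{source} & \cite{feddcl} & This paper \\
\midrule
Optimality of the truncated SVD & yes & no & no \\
Matrix norm inequalities & yes & no & no \\
Vanishing of trailing singular values & yes & yes & no \\
The construction of $Z$ & yes & yes & no \\
The minimum value of \eqref{eq:ls} & yes & yes & no \\
\bottomrule
\end{tabular}
\end{table}

The removed steps are not implicit in our argument, because it applies when their conclusion is false.
For example, let
\begin{equation*}
  X^{\rm anc} = I_2, \quad
  F_1 = [1, 0]^{\rm T}, \quad
  F_2 = [2, 0]^{\rm T}, \quad
  Z = [3/5, 4/5]^{\rm T}.
\end{equation*}
Then $G_1 = 3/5$ and $G_2 = 3/10$, so $F_1 G_1 = F_2 G_2$, although both residuals have norm $4/5$.

\subsection{Remarks on accuracy analysis}
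The proof above does not depend on the following observations.
\begin{itemize}
  \item {\it The condition is sharp.}
  Let $c \geq 2$ and $\widehat{m} = \widetilde{m}$, and suppose, as in \cite{source}, that \eqref{eq:ls} has a solution with all $G_i$ nonsingular.
  If \eqref{eq:same} holds for every such solution, then \eqref{eq:cond} holds.
  First, $\mathcal{R}(F_i) = \mathcal{R}(F_i G_i)$ does not depend on $i$.
  Second, suppose that $X^{\rm anc} F_i {\bm v} = {\bm 0}$ for some $i$ and some ${\bm v} \neq {\bm 0}$.
  Replacing this one $G_i$ by $(I + {\bm v}{\bm v}^{\rm T}) G_i$ preserves nonsingularity and the residual.
  It changes $F_i G_i$ by $(F_i {\bm v})({\bm v}^{\rm T} G_i) \neq O$, so the new solution violates \eqref{eq:same}.

  \item {\it Other losses.}
  Theorem~\ref{thm:main} remains true when $\| \cdot \|_{\rm F}^2$ in \eqref{eq:ls} is replaced by any strictly convex function $\rho$.
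  The map $G \mapsto Z - X^{\rm anc} F_1 G$ is affine and injective, so its composition with $\rho$ is strictly convex and has at most one minimizer.
  The proof uses nothing else about the loss.

  \item {\it Nonlinear maps.}
  Replace each $F_i$ by a row-wise map $f_i$.
  Suppose that the component functions of $f_i$ span the same function space for all $i$, and that $f_1(X^{\rm anc})$ has full column rank.
  Then the set of maps $f_i(\cdot) G$ does not depend on $i$, and the same proof gives $f_i(\cdot) G_i = f_1(\cdot) G_1$.
\end{itemize}

\section{Conclusions}
When the mapping matrices have a common range, the analyst solves one least squares problem in $c$ coordinate systems.
The rank condition makes its solution unique, and the equivalence with the centralized analysis follows.
The target determines which dimensionality reduction is obtained, but it plays no part in the agreement between the users.
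\par
The argument concerns exact equivalence.
When the ranges agree only approximately, the size of the disagreement depends on the target, and perturbation estimates such as those studied in \cite{source} remain relevant.

\begin{thebibliography}{9}

\bibitem{source}
A.~Imakura, A.~Bogdanova, T.~Yamazoe, K.~Omote, T.~Sakurai,
Accuracy and privacy evaluations of collaborative data analysis,
arXiv:2101.11144 (2021).

\bibitem{framework}
A.~Imakura, T.~Sakurai,
Data collaboration analysis framework using centralization of individual intermediate representations for distributed data sets,
ASCE-ASME Journal of Risk and Uncertainty in Engineering Systems, Part A: Civil Engineering 6~(2) (2020).

\bibitem{feddcl}
A.~Imakura, T.~Sakurai,
FedDCL: a federated data collaboration learning as a hybrid-type privacy-preserving framework based on federated learning and data collaboration,
arXiv:2409.18356 (2024).

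\bibitem{odc}
K.~Nosaka, Y.~Suetake, Y.~Takano, A.~Yoshise,
Data collaboration analysis with orthonormal basis selection and alignment,
arXiv:2403.02780 (2024).

\bibitem{seber}
G.~A.~F.~Seber, A.~J.~Lee,
Linear Regression Analysis, 2nd ed., Wiley, 2003.

\bibitem{kernel}
Y.~Suetake, Y.~Kawakami, S.~Ikeda, Y.~Takano,
Nonlinear data integration via kernel methods for data collaboration analysis,
arXiv:2605.27219 (2026).

\end{thebibliography}
\end{document}
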